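# Exact analysis of overfitting in ridge Cox regression with stochastic backward elimination of covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cox models are often fitted to covariates that were chosen from the same data, whereas the high-dimensional theory of overfitting describes a single fit to a given set of covariates. We determine the asymptotics of ridge-penalised Cox regression under stochastic backward elimination. Covariates are deleted one at a time, with probability proportional to a smooth weight such as $\exp(-\gamma\hat\beta_\mu^2)$, and the model is refitted after every deletion. We assume independent Gaussian covariates, let $p/N$ tend to any positive constant, and allow censoring. We prove that the statistics of the coefficients, risk scores and residuals have deterministic limits for as long as a positive fraction of the covariates remains. These limits are given, with error $O(\sqrt\epsilon)$, by explicit order parameter equations with time step $\epsilon$, whose first step is the replica symmetric theory of a single fit. For data from a Cox model with independent censoring, the number of covariates that maximises the correlation between fitted and true risk scores is of order $N$, and the equations locate it. The deterministic rule $\gamma=\infty$ and unpenalised fits are not covered.

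## Contents

1. Introduction
2. Backward elimination in the regularised Cox model
3. Asymptotic analysis of the elimination process
4. Analysis of the order parameter equations
5. Application: the optimal number of covariates
6. Discussion

References

Appendix A: Properties of the Cox residuals

Appendix B: Existence of solutions

## 1. Introduction

When a study records more covariates than its sample size can support, a common remedy is to fit the proportional hazards model [1], discard the least relevant covariate, refit, and repeat. Coolen, Barrett, Paga and Perez-Vicente [2] open their study of overfitting with this experiment, carried out with a ridge penalty on breast cancer data. Predictions for unseen patients improve up to an optimal number of covariates and then deteriorate. They point out that there was no theory for this number.

Their replica calculation describes one regression on $p=\zeta N$ covariates that are fixed in advance. It has been extended to penalties and censoring [3, 4, 5]. Gaussian comparison methods have been applied to the partial likelihood, under a convergence assumption [6], and to piecewise exponential models [7]. None of these results describes the elimination experiment, because the surviving covariates have been selected for their apparent association with the outcome. The resulting bias is well known in practice [8]. Published theory for stepwise methods mostly concerns least squares, and quantities such as the first false selection [9], Hamming error rates [10], or the effect of randomising forward selection [11].

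Three difficulties arise. First, the procedure makes of order $N$ adaptive regressions, while Gaussian conditioning [12, 13] requires that only a small part of the covariate matrix be inspected. Second, subset selection is unstable [14]. Perturbing the coefficients by $d$ changes a fraction of order $d$ of the deletions, and this perturbs the coefficients by $\sqrt d$. The pathwise estimates behind the mean-field theory of gradient methods [15, 16] are therefore unavailable. Discrete spin dynamics have been analysed by large deviations [17] and for block updates [18], but there the local field is linear in the spins. Here it is the outcome of a nonlinear regression. Third, the partial likelihood couples all samples, and its curvature is not bounded uniformly in $N$.

We solve the problem for a version of the procedure at an arbitrary positive temperature, with a ridge penalty and independent Gaussian covariates. Section 2 gives the order parameter equations and the main theorem. In Section 3 a relative entropy estimate replaces the process by one that uses $o(N)$ matrix-vector products. Section 4 removes the instability. The limiting equations see the set of surviving covariates only through inner products, so we may change its representation isometrically, and there is a choice that is Lipschitz in the deletion rates. Convexity then gives a Gronwall inequality. Section 5 treats the optimal number of covariates. Technical arguments are in the appendices.

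## 2. Backward elimination in the regularised Cox model

### 2.1 Definitions

The data are an $N\times p$ covariate matrix $X$, times $t_i$, and event indicators $\Delta_i\in\{0,1\}$. We write $|\cdot|$ for the Euclidean norm and $\mathcal W_1,\mathcal W_2$ for Wasserstein distances. We make the following assumptions.

**(A1)** The entries of $X$ are independent $\mathcal N(0,1/N)$, and $p/N\to\zeta\in(0,\infty)$.

**(A2)** The deterministic vector $\beta^\star$ has $|\beta^\star|^2=NS^2$ with $S>0$. The empirical law of its entries converges in $\mathcal W_2$ to that of a variable $B$ with $\mathbb EB^4<\infty$.

**(A3)** Given $X$, the pairs $(t_i,\Delta_i)$ are drawn independently from a fixed kernel that depends only on $\eta_i^\star=(X\beta^\star)_i$. If $o=(\eta^\star,T,\Delta)$ denotes a copy of $o_i=(\eta_i^\star,t_i,\Delta_i)$, then $T$ has no atoms and $\mathbb P(\Delta=1)>0$.

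The Cox model need not be correct. Only the ranks of the times are used, so we take $T\in[0,1]$. Censoring at a fixed end of study is covered by spreading the tied times beyond that date.

The negative log partial likelihood is
$$L(\eta)=\sum_i\Delta_i\Big[\log\sum_{j:\,t_j\ge t_i}e^{\eta_j}-\eta_i\Big].$$
Its negative gradient is the residual vector $\psi(\eta)$, with $\psi_i=\Delta_i-\hat\Lambda(t_i)e^{\eta_i}$, where $\hat\Lambda$ is Breslow's estimator. Fix $\alpha>0$. For a set $A$ of covariates, $\hat\beta_A$ minimises
$$\Phi(\beta)=L(X\beta)+\tfrac12\alpha|\beta|^2$$
over vectors supported in $A$. We put $\psi_A=\psi(X\hat\beta_A)$.

The procedure starts with all covariates. At each step it deletes one $\mu\in A$, with probability proportional to $\varphi(\hat\beta_{A,\mu})$, and refits.

**(A4)** The weight $\varphi:\mathbb R\to(0,\infty)$ is bounded, and $\sqrt\varphi$ is Lipschitz.

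The main example is $\varphi(y)=e^{-\gamma y^2}$ with any $\gamma<\infty$. Large $\gamma$ gives a nearly greedy rule: the deleted $\hat\beta_\mu^2$ exceeds the $c$-quantile of the current values by more than $d$ with probability at most $e^{-\gamma d}/c$.

We run the procedure in continuous time $s$, deleting each active covariate at rate $\varphi(\hat\beta_{A(s),\mu})$. This does not alter the sequence of models. Our observables are the empirical laws
$$\mathcal P^N_s\ \text{ of }\ \big(\beta^\star_\mu,\ \hat\beta_{A(s),\mu},\ 1\{\mu\in A(s)\}\big)_{\mu\le p},\qquad 
\mathcal Q^N_s\ \text{ of }\ \big(o_i,\ (X\hat\beta_{A(s)})_i,\ \psi_{A(s),i}\big)_{i\le N}.$$
The first is the cloud of inferred against true coefficients. The second describes the fit on the training set, including the values $\hat\Lambda(t_i)$.

### 2.2 Order parameter equations

Let $F(t)=\mathbb P(T\le t,\Delta=1)$. For a variable $\eta\in L^2$ on the same space as $o$, put
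$$Z(t)=\mathbb E[e^\eta1\{T\ge t\}],\qquad \Lambda(t)=\int_0^t\frac{dF}{Z},\qquad \psi[\eta]=\Delta-\Lambda(T)e^\eta .\tag{1}$$
We call $\eta$ *admissible* if $Z<\infty$ holds $F$-almost everywhere and $\psi[\eta]\in L^2$.

The equations involve one representative covariate and one representative sample, on separate probability spaces.

- The covariate carries three independent objects: $B$, a unit exponential variable $\chi$, and a centred Gaussian sequence $(h_k)_{k\ge0}$.
- The sample carries $o$ and a sequence $(g_k)_{k\ge0}$. Each $g_k$ is a multiple of $\eta^\star$ plus a term of a centred Gaussian sequence independent of $o$.

For a time step $\epsilon\in(0,1]$ we require
$$\alpha Y_k=h_k+m_kB-\sum_{l\le k}R_{kl}Y_l,\qquad n_k=1\Big\{\chi>\epsilon\sum_{l<k}\varphi(Y_l)\Big\},\qquad \beta_k=n_kY_k,\tag{2}$$
$$\eta_k=g_k+\sum_{l\le k}\Gamma_{kl}\psi_l,\qquad \psi_k=\psi[\eta_k],\tag{3}$$
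$$\mathbb Eh_kh_l=\mathbb E\psi_k\psi_l,\qquad \mathbb Eg_kg_l=\zeta\,\mathbb E\beta_k\beta_l,\qquad \mathbb Eg_k\eta^\star=\zeta\,\mathbb E\beta_kB,\tag{4}$$
$$m_k\eta^\star-\sum_{l\le k}R_{kl}g_l={\rm Proj}(\psi_k\mid\eta^\star,g_0,\dots,g_k),\qquad \sum_{l\le k}\Gamma_{kl}h_l={\rm Proj}(\zeta\beta_k\mid h_0,\dots,h_k).\tag{5}$$
Here Proj is the $L^2$ projection onto the linear span. An *$\epsilon$-solution* satisfies (2)–(5) for all $k$, with $R_{kk}>0$, $\Gamma_{kk}>0$ and $\eta_k$ admissible.

In an $\epsilon$-solution, $Y_k$ is linear in $(B,h_0,\dots,h_k)$. The residual $\psi_k$ is a function of $(o,g_0,\dots,g_k)$: with $\Lambda_k$ obtained from $\eta_k$ by (1), and Lambert's function $W$,
$$\psi_k=\Delta-\frac1{\Gamma_{kk}}W\Big(\Gamma_{kk}\Lambda_k(T)\exp\Big[\Gamma_{kk}\Delta+g_k+\sum_{l<k}\Gamma_{kl}\psi_l\Big]\Big).\tag{6}$$

For $k=0$, write $\eta^\star=Sy_0$, $g_0=wy_0+vz$ and $\Gamma_{00}=u^2$, with $y_0,z$ independent standard Gaussians. Abbreviating the Lambert term in (6) by $W$, one finds
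$$\zeta v^2=\mathbb E(u^2\Delta-W)^2,\qquad \zeta-\alpha u^2=\mathbb E\frac W{1+W},\qquad \alpha w=\mathbb E[y_0\psi_0].$$
On setting $\alpha=0$ and $\Delta=1$, these become the replica symmetric equations of [2]. The coefficients with $l<k$ describe the memory that selection creates.

### 2.3 Main result

**Theorem 1.** *Assume (A1)–(A4) and $\alpha>0$.*

*(i) For each $\epsilon\in(0,1]$ there is an $\epsilon$-solution. The law $\mathcal P_k^\epsilon$ of $(B,\beta_k,n_k)$ and the law $\mathcal Q_k^\epsilon$ of $(o,\eta_k,\psi_k)$ are the same for all $\epsilon$-solutions.*

*(ii) There are deterministic laws $\mathcal P_s$ and $\mathcal Q_s$, continuous in $s\ge0$, such that for every $\bar s<\infty$*
$$\sup_{s\le\bar s}\big[\mathcal W_2(\mathcal P_s^N,\mathcal P_s)+\mathcal W_1(\mathcal Q^N_s,\mathcal Q_s)\big]\to0\quad\text{in probability}.$$

*(iii) For every $\bar s<\infty$ there is a constant $C$ such that for all $\epsilon\in(0,1]$*
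$$\sup_{s\le\bar s}\big[\mathcal W_1(\mathcal P^\epsilon_{\lfloor s/\epsilon\rfloor},\mathcal P_s)+\mathcal W_1(\mathcal Q^\epsilon_{\lfloor s/\epsilon\rfloor},\mathcal Q_s)\big]\le C\sqrt\epsilon .$$

In the proof we fix a horizon $\bar s$. Constants $c,C>0$ may depend on $\bar s$ and on the model, but not on $N$ or $\epsilon$.

## 3. Asymptotic analysis of the elimination process

### 3.1 Conversion to a process with few regressions

The estimates below are on the event $\|X\|\le2+\sqrt\zeta$, whose probability tends to one.

The Bregman divergence of $L$ is a sum, over events, of Kullback-Leibler divergences between the distributions proportional to $e^{\eta_j}$ on the risk sets. Pinsker's inequality therefore gives, for $A'\subset A$,
$$\Phi(\hat\beta_{A'})-\Phi(\hat\beta_A)\ \ge\ \frac\alpha2|\hat\beta_{A'}-\hat\beta_A|^2+\frac1{2N}|\psi_{A'}-\psi_A|_1^2 .\tag{7}$$
By convexity and (A.1), $\Phi(0)-\min\Phi\le|X^\top\psi(0)|^2/2\alpha\le CN$. So $|\hat\beta_A|^2\le CN$ for all $A$, and
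$$f_N(s)=N^{-1}\big[\Phi(\hat\beta_{A(s)})-\Phi(0)\big]$$
is bounded and nondecreasing.

Take a time grid of mesh $\epsilon_N=N^{-1/4}$, and let $[s]$ be the last grid time not after $s$. We approximate $\hat\beta_{A([s])}$ by Nesterov's method, started from zero. For an $\alpha$-strongly convex function with $\ell$-Lipschitz gradient, this method forms its iterates as linear combinations of earlier gradients. After $j$ steps its excess objective is at most $\ell(1-\sqrt{\alpha/\ell})^j$ times the squared norm of the minimiser [19].

We have $\nabla^2L\le{\rm diag}(\Delta_i-\psi_i)\le N$, so we may take $\ell=CN$. Let $\beta_s$ be the output after $\lceil\sqrt N\log^2N\rceil$ steps, and let $\psi_s=\psi(X\beta_s)$. For large $N$,
$$|\beta_s-\hat\beta_{A([s])}|\le N^{-5}.$$

Let $\mathbb P_0$ be the law of a reference process with the same data, in which an active covariate is deleted at rate $\varphi(\beta_{s,\mu})+\sqrt{\epsilon_N}$. Given the data, the relative entropy of $\mathbb P$ with respect to $\mathbb P_0$ is the expected time integral of
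$$\sum_{\mu\in A(s)}\big[x_\mu\log(x_\mu/y_\mu)-x_\mu+y_\mu\big]\ \le\sum_{\mu\in A(s)}\frac{(x_\mu-y_\mu)^2}{y_\mu},$$
where $x_\mu$ and $y_\mu$ are the true and reference rates. Summing (7) over the grid gives
$$\int_0^{\bar s}|\hat\beta_{A(s)}-\beta_s|^2\,ds\le CN\epsilon_N .$$
The relative entropy is thus at most $CN\sqrt{\epsilon_N}=o(N)$. The inequality $P(E)\le({\rm KL}(P\|Q)+\log2)/\log(1/Q(E))$ now yields
$$\mathbb P_0(E_N)\le e^{-cN}\quad\Longrightarrow\quad\mathbb P(E_N)\to0.\tag{8}$$
This remains true if we adjoin independent auxiliary variables with the same law under both measures.

Define $\chi_\mu$ as the integral of the reference rate of $\mu$ up to its deletion. If $\mu$ survives to $\bar s$, take the integral up to $\bar s$ plus an auxiliary unit exponential variable. Under $\mathbb P_0$ the $\chi_\mu$ are independent unit exponentials, independent of the data.

### 3.2 Conditioning on matrix-vector products

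Given the $\chi_\mu$, the reference process uses $X$ only through $\nu=O(N^{3/4}\log^2N)$ adaptively chosen products. The first is $X\beta^\star$, from which the outcomes are drawn. The others are those of Nesterov's method, together with $X\beta_s$ and $X^\top\psi_s$ at each grid time. We apply the conditioning method of [12, 13].

Orthonormalise the right vectors, in their order of use, to $v_0=\beta^\star/|\beta^\star|,v_1,\dots$, and the left vectors to $u_1,u_2,\dots$. When a new vector is used, let $U$ and $V$ be the matrices of earlier left and right vectors, and set
$$a_m=\sqrt N(1-UU^\top)Xv_m+U\xi,\qquad b_m=\sqrt N(1-VV^\top)X^\top u_m+V\xi .$$
Each $\xi$ is a fresh auxiliary standard Gaussian vector. If the new vector lies in the span of its predecessors, we set $v_m$ or $u_m$ to zero and draw $a_m$ or $b_m$ afresh.

Under $\mathbb P_0$, given the past, $(1-UU^\top)X(1-VV^\top)$ has the law of the same projection of an independent copy of $X$. Hence the $a_m,b_m$ with $m\ge1$ are independent standard Gaussian vectors, independent of $(o_i)$ and $(\chi_\mu)$. Also $Sa_0=X\beta^\star$. Put
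$$G_N=N^{-1/2}\sum_ma_mv_m^\top,\qquad H_N=N^{-1/2}\sum_mb_mu_m^\top .$$
Telescoping, with $U,V$ now the final matrices, gives
$$X=G_N+H_N^\top+(1-UU^\top)X(1-VV^\top)-N^{-1/2}U\,\Xi\, V^\top,\tag{9}$$
where $\Xi$ collects the auxiliary Gaussians. This is a finite-size form of the decomposition in [20].

The ridge penalty gives one more fact. By induction, every right vector and every $X^\top u_m$ used up to time $[s]$ agrees on $A([s])$ with a linear combination of $\beta^\star$ and the vectors $H_Nu_m$. So there are scalars $c_s$ and vectors $z_s\in{\rm span}\,U$ such that
$$\beta_{s,\mu}=n_{s,\mu}Y_{s,\mu},\qquad Y_s=c_s\beta^\star+H_Nz_s,\qquad n_{s,\mu}=1\Big\{\chi_\mu>\int_0^{[s]}\big(\varphi(Y_{s',\mu})+\sqrt{\epsilon_N}\big)ds'\Big\}.\tag{10}$$

Let $\mathbf a$ and $\mathbf b$ be the matrices with columns $a_m$ and $b_m$, $m\ge1$.

**Lemma 2.** *The following limits hold in $\mathbb P$-probability. In operator norm, $\Xi/\sqrt N$, $\mathbf a^\top\mathbf a/N-1$ and $\mathbf b^\top\mathbf b/p-1$ tend to zero, and $|a_0|^2/N\to1$. For every fixed $d$ and bounded Lipschitz $\phi$, uniformly over matrices $\Theta$ with $d$ columns and $\|\Theta\|\le1$,*
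$$\frac1p\sum_\mu\phi\big(\beta^\star_\mu,\chi_\mu,(\mathbf b\Theta)_\mu\big)-\mathbb E\phi(B,\chi,x_\Theta)\to0,\qquad \frac1N\sum_i\phi\big(o_i,(\mathbf a\Theta)_i\big)-\mathbb E\phi(o,x_\Theta)\to0,$$
*where $x_\Theta\sim\mathcal N(0,\Theta^\top\Theta)$ is independent of $B$, $\chi$ and $o$.*

*Proof.* We work under $\mathbb P_0$ with a fixed tolerance. The singular values of an $n\times m$ standard Gaussian matrix, $m\le n$, lie within $\sqrt m+x$ of $\sqrt n$, except with probability $2e^{-x^2/2}$ [21]. Since $\nu=o(N)$, the first claims fail with probability at most $e^{-cN}$. When they hold, the empirical averages are uniformly Lipschitz in $\Theta$. It then suffices to apply Hoeffding's inequality on a net of $e^{O(\nu d)}=e^{o(N)}$ matrices. Finally apply (8). ∎

### 3.3 The limit $N\to\infty$

By passing to subsequences, and using countably many test functions, it suffices to treat a deterministic sequence of realisations along which the limits of Lemma 2 hold. Call a sequence of vectors *bounded* if $|x|^2=O(N)$. The images of bounded sequences under $G_N$ and $H_N$ have asymptotically Gaussian coordinates, with matching second moments. Their squared coordinates are therefore uniformly integrable.

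**Bounds.** Covariates in $I=\{\mu:\chi_\mu>\bar s(1+\sup\varphi)\}$ are never deleted. By Lemma 2 and homogeneity,
$$\sum_{\mu\in I}(x\beta_\mu^\star+(H_Nz)_\mu)^2\ge c\,(Nx^2+|z|^2)\quad\text{for all }x\in\mathbb R,\ z\in{\rm span}\,U.\tag{11}$$
Hence $c_s$ and $z_s$ are bounded, and (7) gives
$$N^{-1}|Y_s-Y_{s'}|^2\le C\,|f_N([s])-f_N([s'])|+o(1).\tag{12}$$

Next let $x=|\psi_s|/\sqrt N$, and suppose $x\ge1$. Stationarity and (9) give $H_N\psi_s=\alpha\beta_s-G_N^\top\psi_s$ on $I$, up to an error of norm $o(x\sqrt N)$. We have $|\psi_s|_1\le2N$. Pair $\psi_s/x$ with $G_N\sqrt Ne$, where $e$ is the unit vector along $G_N^\top\psi_s$. In the limit the second factor is Gaussian, and $\|\cdot\|_{4/3}^2\le\|\cdot\|_1\|\cdot\|_2$. Hölder's inequality gives
$$|G_N^\top\psi_s|/(x\sqrt N)\le Cx^{-1/2}+o(1).$$
By (11), $c\le C/x+Cx^{-1/2}+o(1)$. So $x\le C$ for large $N$.

**Limiting objects.** Put $\rho_s=G_N^\top\psi_s$ and $\kappa_s=H_N^\top\beta_s$. Let $s$ run over a countable dense set of times containing $0$. Consider the two bounded families
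$$\{\beta^\star,\beta_s,\rho_s\}\subset{\rm span}\,V,\qquad\{\psi_s,z_s,\kappa_s\}\subset{\rm span}\,U .$$
Pass to a subsequence along which $c_s$, $f_N([s])$ and all inner products $N^{-1}x\cdot x'$ converge. We also require convergence of the joint empirical laws of these vectors, their images under $G_N$ or $H_N$, and $(\chi_\mu)$ and $(o_i)$.

The limiting inner products define Hilbert spaces $\mathcal U\ni B,\beta_s,\rho_s$ and $\mathcal V\ni\psi_s,z_s,\kappa_s$. The limiting laws define a covariate probability space and a sample probability space. The maps $G_N,H_N$ become linear isometries $G$ and $H$, from $\mathcal U$ and $\mathcal V$ to jointly Gaussian centred variables on the sample space and the covariate space, respectively.

The coordinates of $x\in\mathcal U$ and $y\in\mathcal V$ become random variables $\bar x$ and $\bar y$, with
$$\zeta\,\mathbb E\bar x^2\le\|x\|^2,\qquad\mathbb E\bar y^2\le\|y\|^2 .$$
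These inequalities could be strict, since we have not excluded that a few coordinates carry part of the norm.

**Lemma 3.** *The limit has the following properties, where $h_s=H\psi_s$.*

*(L1) $GB=\eta^\star$, and $(Gx)_{x\perp B}$ is independent of $o$. The objects $B$, $\chi$ and $H$ are independent.*

*(L2) $Y_s=c_sB+Hz_s$ extends to an $L^2$-continuous process, and $\bar\beta_s=n_sY_s$ with $n_s=1\{\chi>\int_0^s\varphi(Y)\}$. Moreover $(x,\beta_s)=\zeta\mathbb E\bar x\bar\beta_s$ and $(x,B)=\zeta\mathbb E\bar xB$.*

*(L3) $(\rho_s,x)=\mathbb E[\bar\psi_s\,Gx]$ and $(\kappa_s,y)=\zeta\mathbb E[\bar\beta_s\,Hy]$.*

*(L4) $n_s(\alpha Y_s-h_s-\bar\rho_s)=0$. The risk score $\eta_s=G\beta_s+\bar\kappa_s$ is admissible, and $\bar\psi_s=\psi[\eta_s]$.*

*(L5) $(\psi_s,\kappa_s)\le\mathbb E\bar\psi_s\bar\kappa_s$.*

*Also, $f(s)=\lim f_N([s])$ is uniformly continuous.*

*Proof.* Lemma 2 gives (L1). An inner product passes to the limit when one factor has uniformly integrable squares. This gives (L3) and the last part of (L2).

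By (12) and the monotonicity of $f_N$, the integral in (10) is approximated in mean square by Riemann sums, uniformly for large $N$. As $\chi$ has a density and is independent of $Y$, the indicators converge to $n_s$.

For $s<s'$, convexity gives
$$\Phi(\beta_{s'})-\Phi(\beta_s)\le\nabla\Phi(\beta_{s'})\cdot(\beta_{s'}-\beta_s).$$
The gradient is bounded, and negligible on $A([s'])$. Thus
$$f(s')-f(s)\le C\big(\mathbb E[Y_s^2(n_s-n_{s'})]\big)^{1/2}\le C\sqrt{s'-s},$$
and (12) gives the continuity of $Y$.

Stationarity and (9) give the first part of (L4), and identify $\eta_s$ as the limit of $X\beta_s$. Lemma 7 gives the rest of (L4). It also gives $\limsup N^{-1}\psi_s\cdot X\beta_s\le\mathbb E\bar\psi_s\eta_s$, which is (L5) after subtracting $\mathbb E[\bar\psi_sG\beta_s]$. ∎

## 4. Analysis of the order parameter equations

We compare the limit of Lemma 3 with an $\epsilon$-solution up to time $\bar s$, marking the latter by primes. Such solutions are constructed in Appendix B.

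Let $\mathcal U'={\rm span}\{B,\beta'_k\}$, with inner product $\zeta\mathbb E[xx']$, and let $\mathcal V'={\rm span}\{\psi_k'\}\subset L^2$. By (4), the assignments $G'B=\eta^\star$, $G'\beta_k'=g_k'$ and $H'\psi_k'=h_k'$ define isometries. Put
$$\rho_k'=m_kB-\sum_{l\le k}R_{kl}\beta_l',\qquad\kappa_k'=\sum_{l\le k}\Gamma_{kl}\psi'_l .$$
Then (L1)–(L5) hold at the times $k\epsilon$, with $Y'_s=Y'_{\lfloor s/\epsilon\rfloor}$, with bars omitted, and with equality in (L5). In particular, (L3) follows from (5) because $\psi'_k$ and $\beta'_k$ involve only the Gaussians of index at most $k$.

These solutions are bounded uniformly in $\epsilon$. Indeed (L3), (L4) and Lemma 6 give
$$\alpha\|\beta_k'\|^2=\mathbb E\psi_k'\eta_k'\le\mathbb E\psi[0]\eta_k'\le C\|\beta'_k\| .$$
Restricting (L4) to $\{\chi>\bar s\sup\varphi\}$ then gives
$$c\|\psi_k'\|_2\le C+\|\rho_k'\|\le C+C\|\psi'_k\|_{4/3}\le C+C\|\psi_k'\|_2^{1/2},$$
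so $\|\psi'_k\|_2\le C$.

### 4.1 A representation in which elimination is Lipschitz

Let $q_s=\exp(-\int_0^s\varphi(Y))$ be the probability of retention given $(B,H)$. It is bounded below on $[0,\bar s]$. In the Hilbert space $\mathfrak h=\mathbb R\oplus L^2[0,\bar s]$, with inner product $\langle\cdot,\cdot\rangle$, define
$$J_s=q_s\Big(1,\ \ s'\mapsto1\{s'\le s\}\sqrt{\varphi(Y_{s'})/q_{s'}}\Big).$$
Since $d(1/q_s)/ds=\varphi(Y_s)/q_s$,
$$\langle J_s,J_{s'}\rangle=q_{\max(s,s')}=\mathbb E[n_sn_{s'}\mid B,H].\tag{13}$$
This is the martingale representation of a survival indicator, as in the isometry of Efron and Johnstone [22], applied here to the lifetime of a covariate.

By (13), the map $an_s\mapsto aJ_s$, for $(B,H)$-measurable $a$, extends to an isometry on a closed subspace of $L^2$. For $x\in\mathcal U$, let $x^\sharp$ be the image of the projection of $\bar x$ onto that subspace. Then
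$$\zeta\mathbb E|x^\sharp|^2\le\|x\|^2,\qquad B^\sharp=BJ_0,\qquad\beta_s^\sharp=Y_sJ_s,\qquad\langle x^\sharp,J_s\rangle=\mathbb E[\bar xn_s\mid B,H].$$
With $r_s=\rho_s^\sharp+h_sJ_0$, the first part of (L4) implies
$$\langle r_s,J_s\rangle=\alpha q_sY_s .\tag{14}$$
The same construction applies to the $\epsilon$-solution, where $\sharp$ is an isometry on $\mathcal U'$. By (A4), on any common probability space and with $k=\lfloor s/\epsilon\rfloor$,
$$|J_s-J'_{k\epsilon}|^2\le C\epsilon+C\int_0^s(Y_{s'}-Y'_{s'})^2ds' .\tag{15}$$
The corresponding bound for the indicators would contain only the first power of $|Y-Y'|$.

### 4.2 Coupling of the two systems

**Lemma 4.** *The two systems can be coupled, with the same $B$ and $o$ and with jointly Gaussian fields, so that*
$$\mathbb E[Gx\,G'x']=\zeta\mathbb E\langle x^\sharp,x'^\sharp\rangle,\qquad\mathbb E[Hy\,H'y']=\mathbb E\bar yy'.\tag{16}$$
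*Moreover, for all $s$ and $k$,*
$$\begin{aligned}\mathbb E[\bar\psi_s\,G'x']&=\zeta\mathbb E\langle\rho_s^\sharp,x'^\sharp\rangle,&\qquad\mathbb E[\psi_k'\,Gx]&=\zeta\mathbb E\langle\rho_k'^\sharp,x^\sharp\rangle,\\ \zeta\mathbb E[q_sY_s\,H'y']&=\mathbb E\bar\kappa_sy',&\zeta\mathbb E[q'_{k\epsilon}Y_k'\,Hy]&=\mathbb E\kappa_k'\bar y.\end{aligned}\tag{17}$$

*Proof.* Let $K:\mathcal V'\to\mathcal V$ be a contraction. Realise $H'$ as
$$H'=HK+H''(1-K^*K)^{1/2},$$
where $H''$ is an independent Gaussian isometry. With the common $B$, this determines $Y'$ and $J'$.

Define a contraction $M:\mathcal U'\to\mathcal U$ by $(x,Mx')=\zeta\mathbb E\langle x^\sharp,x'^\sharp\rangle$. By (L2), $MB=B$ and $M^*B=B$. Realise $G'$ as
$$G'=GM+G''(1-M^*M)^{1/2},$$
with $G''$ again independent. Then $G'B=\eta^\star$, and $G'$ on $B^\perp$ is independent of $o$. With the common $o$, this determines the $\psi_k'$, with their correct law. Finally define a contraction $\tilde K$ by $(y,\tilde Ky')=\mathbb E\bar yy'$.

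The contractions form a convex set that is compact in the weak operator topology. The maps $K\mapsto M$ and $M\mapsto\tilde K$ are continuous in that topology. To see this, replace $\bar y$ by its conditional expectation given $(o,G)$. Each matrix element is then the inner product of two square-integrable functions, one from each system. Approximate both in $L^2$ by bounded continuous functions of finitely many variables. The errors do not depend on the coupling, and the joint law of these variables depends continuously on finitely many covariances.

The Schauder-Tychonoff theorem gives a fixed point $\tilde K=K$, which is (16). For (17), use (L3) and condition on the system to which the first factor belongs. The conditional expectations of $G'x'$, $Gx$, $H'y'$ and $Hy$ are $GMx'$, $G'M^*x$, $HKy'$ and $H'K^*y$. ∎

### 4.3 Stability

Fix $s$ in the countable set and let $k=\lfloor s/\epsilon\rfloor$. We drop time indices and write $\delta$ for an unprimed quantity minus its primed counterpart. Thus $\delta\psi=\bar\psi-\psi'$, $\delta\rho=\rho^\sharp-\rho'^\sharp$ and $\delta\beta=YJ-Y'J'$. Put
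$$D=-\mathbb E[\delta\psi\,\delta\eta],\qquad j=\big(\mathbb E|\delta J|^4\big)^{1/4}.$$
Lemma 6 gives $D\ge0$. Both $Y$ and $\delta Y$ are multiples of $B$ plus independent centred Gaussians, so their $L^4$ and $L^2$ norms are comparable.

Insert $\delta\eta=G\beta-G'\beta'+\bar\kappa-\kappa'$ into $D$. By (L2), (L3), (L5) and (17),
$$-D\ \ge\ \zeta\mathbb E\langle\delta\rho,\delta\beta\rangle+\zeta\mathbb E[\delta h\,\delta(qY)]=\zeta\mathbb E\langle\delta r,\delta\beta\rangle .$$
Equation (14) for both systems gives the pointwise identity
$$\langle\delta r,\delta\beta\rangle=\alpha q'(\delta Y)^2+\alpha Y\,\delta Y\,\delta q+Y\langle\delta r,\delta J\rangle-\delta Y\langle r,\delta J\rangle .$$
We have $|\delta q|\le|\delta J|$ and $q'\ge c$. Hölder's inequality yields
$$D+c\|\delta Y\|_2^2\le Cj\,\big(\|\delta Y\|_2+\|\delta\rho\|_2+\|\delta h\|_2\big).\tag{18}$$

To bound $\delta\rho$, consider the Gaussian variable $\xi=G\rho-G'\rho'$. By (L3), (16) and (17),
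$$\zeta\|\delta\rho\|_2^2\le\mathbb E\xi^2=\mathbb E[\delta\psi\,\xi].$$
By Lemma 6 the right side is at most $C\sqrt D\,\|\xi\|_4\le C\sqrt D\,\|\xi\|_2$. So $\|\delta\rho\|_2\le C\sqrt D$.

To bound $\delta h$, rewrite (14) as $h=\alpha Y-\langle\rho^\sharp,J/q\rangle$. Since $\delta h$ is Gaussian,
$$\|\delta h\|_2\le C\|\delta h\|_1\le C\big(\|\delta Y\|_2+\|\delta\rho\|_2+j\big).$$
Substitution into (18) gives
$$D+\|\delta Y\|_2^2+\|\delta h\|_2^2\le Cj^2 .\tag{19}$$
By (15) and Minkowski's inequality,
$$j^2\le C\epsilon+C\int_0^s\|\delta Y_{s'}\|_2^2\,ds' .$$
The resulting inequality for $\|\delta Y_s\|_2^2$ extends to all $s<\bar s$ by right continuity. Gronwall's lemma shows that $j$, $\|\delta Y\|_2$ and $\|\delta h\|_2$ are at most $C\sqrt\epsilon$.

The sample variables obey the same bound. By (16), $\|\delta\psi\|_2\le\|\delta h\|_2$ and $\|G\beta-G'\beta'\|_2^2=\zeta\|\delta\beta\|_2^2\le C\epsilon$. For $\xi=H\kappa-H'\kappa'$, (L3), (16) and (17) give
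$$\|\bar\kappa-\kappa'\|_2^2\le\mathbb E\xi^2=\zeta\mathbb E[\delta(qY)\,\xi]\le C\sqrt\epsilon\,\|\xi\|_2 .$$
Hence $\|\delta\psi\|_2+\|\delta\eta\|_2\le C\sqrt\epsilon$.

### 4.4 Proof of Theorem 1

Give both systems the same variable $\chi$. The conditional probability that their indicators differ is $|\delta q|$. By Section 4.3, the laws of $(B,\bar\beta_s,n_s)$ and $(o,\eta_s,\bar\psi_s)$ are within $C\sqrt\epsilon$ of $\mathcal P^\epsilon_k$ and $\mathcal Q_k^\epsilon$ in $\mathcal W_1$. As $\epsilon$ is arbitrary, these laws do not depend on the subsequence or on the realisations. Call them $\mathcal P_s$ and $\mathcal Q_s$.

At times in the countable set, $\mathcal P^N_{[s]}\to\mathcal P_s$ in $\mathcal W_2$ by uniform integrability. Also $\mathcal Q^N_{[s]}\to\mathcal Q_s$ in $\mathcal W_1$, because second moments are bounded. The functions $f_N(s)$ and $|A(s)|/p$ are monotone with continuous limits. So (7) makes both families of empirical laws asymptotically equicontinuous in $s$. Since the horizon is arbitrary, this proves (ii) and (iii).

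Existence in (i) is proved in Appendix B. For uniqueness, repeat Sections 4.1–4.3 at the times $k\epsilon$, with a second $\epsilon$-solution as the unprimed system. The term $C\epsilon$ is then absent from (15), and all differences vanish by induction on $k$. ∎

## 5. Application: the optimal number of covariates

For a new patient, the correlation between the fitted and the true risk score is
$$\mathcal C_N(m)=\frac{\hat\beta_A\cdot\beta^\star}{|\hat\beta_A|\,|\beta^\star|},$$
where $A$ is the model of size $m\ge1$ on the elimination path. We set it to zero if $\hat\beta_A=0$. Write $a(s)=\mathbb En_s$ for the limiting fraction of covariates retained.

**Corollary 5.** *Assume (A1)–(A4) and $\alpha>0$.*

*(i) The function $a(s)$ decreases strictly and continuously from $1$ to $0$. Uniformly on compact subsets of $(0,1]$, $\mathcal C_N(\lceil ap\rceil)$ converges in probability to the continuous function defined by*
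$$\mathcal C(a(s))=\frac{\mathbb E[Bn_sY_s]}{\sqrt{\mathbb EB^2\ \mathbb E[n_sY_s^2]}} .$$

*(ii) Suppose also that the data follow a Cox model, with integrated base hazard rate increasing strictly and continuously from $0$ to $\infty$, and with positive censoring times independent of everything else. Then the maximisers of $\mathcal C$ form a nonempty compact set $\mathcal A\subset(0,1]$. Every maximiser $m_N$ of $\mathcal C_N$ satisfies ${\rm dist}(m_N/p,\mathcal A)\to0$ in probability.*

Under (ii) the optimal number of covariates is therefore of order $N$. If $\mathcal A=\{a^\ast\}$, then $m_N/N\to\zeta a^\ast$. We do not exclude $a^\ast=1$, in which case elimination does not help.

*Proof.* (i) We have $a'(s)=-\mathbb E[n_s\varphi(Y_s)]$. Also $\mathbb E[n_sY_s^2]\le C$, with a constant independent of the horizon. So half of the retained mass has $Y_s^2\le2C/a(s)$, and $-a'$ is bounded below as long as $a$ is. This gives the first claim.

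The second follows from Theorem 1 once $\beta_s\ne0$ for every $s$. Any given $s$ can be included in the countable set of Section 3.3. Suppose $\beta_s=0$. Then $Y_s=0$, $\kappa_s=0$ and $\eta_s=0$, so $\bar\psi_s=\psi[0]$ is a function of $o$. By (L1) and (L3), $\rho_s$ is a multiple of $B$. Then (L4) makes $h_s$ a multiple of $B$, and independence forces $h_s=0$. Thus $\psi[0]=0$, contradicting (A.2).

(ii) By Cauchy-Schwarz, $\mathcal C_N^2\le\sum_{\mu\in A}(\beta^\star_\mu)^2/|\beta^\star|^2$. By (A2) this is uniformly small when $|A|/p$ is small, and $\mathcal C(a)\to0$ as $a\to0$. It remains to show that $\mathcal C(1)>0$. By (2), this is equivalent to $m_0>0$.

By (5), $m_0$ has the sign of $\mathbb E[\psi_0x]$, where $x=\eta^\star-{\rm Proj}(\eta^\star\mid g_0)$. This Gaussian variable is nondegenerate, since $\beta_0$ is not a multiple of $B$ (Appendix B). The latent event time is the inverse of the true integrated base hazard rate at $Ee^{-\eta^\star}$, with $E$ an independent unit exponential.

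Fix $g_0$, $E$ and the censoring time, all of which are independent of $x$. As $x$ increases, $T$ does not increase and $\Delta$ does not decrease. By (6), $\psi_0$ is then nondecreasing in $x$. It tends to $1$ as $x\to\infty$, and it is below $1$ wherever the function $\Lambda_0$ of (6) is positive at $T$. Hence $\mathbb E[\psi_0x]>0$. ∎

## 6. Discussion

The theory of a single Cox regression describes the inferred coefficients as a linear function of the true ones plus Gaussian noise. Under stochastic backward elimination this description holds for a latent process $Y_s$. The reported coefficient is $Y_s$ with probability $\exp(-\int_0^s\varphi(Y))$, and zero otherwise. Selection also enters the training risk scores through the memory terms in (3). Equations (2)–(5) account for both effects, and determine the training and validation statistics along the elimination path.

The experiment in [2] deletes the least relevant covariate deterministically. Our theorem holds at every positive temperature, but its constants depend on $\gamma$, and we have not proved a result for $\gamma=\infty$. The ridge penalty is used both for strong convexity and for the linear form (10). Correlated or non-Gaussian covariates would require new arguments. Applying the equations to real data would also require estimates of the law of $B$ and of the outcome kernel.

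## Appendix A. Properties of the Cox residuals

Write $\omega=\Delta-\psi\ge0$. At finite $N$ we have $\sum_i\omega_i=\sum_i\Delta_i$. At $\eta=0$, the sample with the $l$-th largest time has
$$\omega^0\le1+\log(N/l).\tag{A.1}$$
So all empirical moments of $\omega^0$ are bounded.

For admissible $\eta$, Fubini's theorem gives
$$\mathbb E\big[\psi[\eta]1\{T>t\}\big]=-\Lambda(t)Z(t)<0\quad\text{whenever }0<F(t)<F(1).\tag{A.2}$$
In particular $\psi[\eta]\neq0$.

**Lemma 6.** *Let $\eta,\eta'$ be admissible, with residuals $\psi,\psi'$. Then $D=-\mathbb E[(\psi-\psi')(\eta-\eta')]\ge0$, and for $\xi\in L^4$*
$$|\mathbb E[(\psi-\psi')\xi]|\le\sqrt{D\,\|\omega+\omega'\|_2}\ \|\xi\|_4 .$$

*Proof.* Let $\pi_t=e^\eta1\{T\ge t\}/Z(t)$. Then $\mathbb E\pi_t=1$ and $\omega=\int\pi_t\,dF(t)$. Therefore
$$D=\int\mathbb E\Big[(\pi_t-\pi_t')\log\frac{\pi_t}{\pi_t'}\Big]dF(t)\ \ge\int\mathbb E\frac{(\pi_t-\pi'_t)^2}{\pi_t+\pi_t'}\,dF(t).$$
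By Cauchy-Schwarz, $(\mathbb E[(\omega-\omega')\xi])^2\le D\,\mathbb E[(\omega+\omega')\xi^2]\le D\|\omega+\omega'\|_2\|\xi\|_4^2$. ∎

**Lemma 7.** *Let $\eta^N\in\mathbb R^N$ and $\psi^N=\psi(\eta^N)$ be bounded sequences. Suppose the empirical law of $(o_i,\eta_i^N,\psi_i^N)$ converges to the law of $(o,\eta,\bar\psi)$. Then $\eta$ is admissible, $\bar\psi=\psi[\eta]$, and*
$$\limsup N^{-1}\psi^N\cdot\eta^N\le\mathbb E\bar\psi\eta .$$

*Proof.* Let $F_N,Z_N$ be the empirical versions of $F,Z$. Let $Z_N^x,Z^x$ be obtained by replacing $\eta$ with $\min(\eta,x)$, for $x>0$. Cauchy-Schwarz gives
$$\int\big(1-Z_N^x/Z_N\big)\,dF_N\le\frac1N\sum_i\omega_i1\{\eta_i^N>x\}\le\frac Cx .$$
As $T$ has no atoms, $F_N\to F$ and $Z_N^x\to Z^x$ uniformly. If $\mathbb P(T\ge t)>0$, then for large $N$ the function $1/Z_N^x$ is bounded on $[0,t]$, uniformly in $x$. Letting $N\to\infty$ and then $x\to\infty$ gives
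$$\hat\Lambda(t)=\int_0^t\frac{dF_N}{Z_N}\to\int_0^t\frac{dF}Z,$$
with the convention $1/\infty=0$. This convergence is locally uniform, so $\bar\psi=\psi[\eta]$. By uniform integrability $\mathbb E\omega=F(1)$, whereas Fubini gives $\mathbb E\omega=\int1\{Z<\infty\}dF$. So $\eta$ is admissible.

For the last claim, observe that
$$\psi_i^N\eta_i^N\le|\eta_i^N|+x\omega_i+\omega_i(-\eta_i^N-x)_+ .$$
The first two terms are uniformly integrable. On each risk set, weighting by $e^\eta$ can only lower the average of a nonincreasing function of $\eta$. Summing over events gives
$$\frac1N\sum_i\omega_i(-\eta_i^N-x)_+\le\frac1N\sum_i\omega^0_i(-\eta_i^N-x)_+ .$$
By (A.1) and Hölder's inequality, the right side tends to zero as $x\to\infty$, uniformly in $N$. So the positive parts of $\psi_i^N\eta_i^N$ are uniformly integrable, and Fatou's lemma applies. ∎

## Appendix B. Existence of solutions

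We obtain each step of (2)–(5) from a convex problem. It is modelled on the auxiliary problem of the convex Gaussian min-max theorem [23]; see [24] for a related existence argument.

Suppose steps $0,\dots,k-1$ have been constructed. Call a variable *old* if it is a function of $B$, $\chi$, $o$ and the Gaussians of those steps. Let $P$ project onto ${\rm span}\{B,\beta_l:l<k\}$, in the inner product $(x,x')=\zeta\mathbb Exx'$. Let $Q$ project onto ${\rm span}\{\psi_l:l<k\}$. Define $G$ and $H$ on these spans as in Section 4, and as zero on their orthogonal complements. Adjoin independent standard Gaussians $\xi$ to the covariate space and $\xi'$ to the sample space.

**The convex problem.** Define
$$\mathcal L(\eta)=\int\log\mathbb E[e^\eta\mid T\ge t]\,dF(t)-\mathbb E[\Delta\eta].$$
This functional is convex on $L^2$. It is lower semicontinuous, by Fatou's lemma after subtracting $\mathbb E[\eta\mid T\ge t]$ from the integrand. Differentiation in bounded directions shows that any subgradient equals $-\psi[\eta]$, with $\eta$ admissible.

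We minimise $\frac12\alpha\|\beta\|^2+\mathcal L(\eta)$ over $\beta=n_k\beta\in L^2$, $\eta\in L^2$ and $v\in\mathbb R$, subject to
$$Qe=0,\qquad\|Q^\perp e\|\le(\beta,\xi),\qquad\|P^\perp\beta\|\le v,\qquad\text{where }e=\eta-G\beta-H^*\beta-v\xi' .$$
The tangent to $\mathcal L$ at $\eta={\rm sign}\,\xi'$ has positive slope in the direction $\xi'$. On the feasible set, the objective is therefore at least $\frac12\alpha\|\beta\|^2-C\|\beta\|+cv-C$. So a minimiser exists.

Bounded functions are dense in $L^2$, and $Q$ maps them onto its finite-dimensional range. Slater's condition thus holds with $\beta=n_k\xi$, $v$ large and $\eta$ bounded. With $\psi=\psi[\eta]$, the optimality conditions read
$$Q^\perp\psi=a\,\hat e,\qquad b=-\mathbb E\psi\xi',\qquad\alpha\beta=n_k\big[G^*\psi+H\psi+a\xi-b\,\hat x\big].\tag{B.1}$$
Here $a,b\ge0$ are the multipliers of the two inequalities. The vectors $\hat e$ and $\hat x$ are subgradients of $\|Q^\perp\cdot\|$ at $e$ and of $\|P^\perp\cdot\|$ at $\beta$.

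We use the following observation.

(∗) If $\eta={\rm old}+v\xi'+u\psi$ with $v>0$ and $u\ge0$, then $b>0$.

Indeed, $\psi$ is then nonincreasing in $\xi'$, and strictly decreasing where $\Lambda(T)>0$.

**The case $P^\perp\beta=0$ is impossible.** Here $\beta$ is old, so $e=0$. By (∗) and complementary slackness, $v=0$. Then $\psi$ is old and $b=0$, and the last equation of (B.1) forces $a=0$. So $\psi=Q\psi$. For $k=0$ this says $\psi=0$, contradicting (A.2).

For $k\ge1$, $\beta$ is a combination of $B$ and the $n_lY_l$ with $l<k$. It vanishes on $\{n_{k-1}=1,\,n_k=0\}$, an event of positive conditional probability given $(B,Y_0,\dots,Y_{k-1})$. Hence it also vanishes on $\{n_k=1\}$. So $\beta=0$, $\eta=0$, and $\psi$ is a function of $o$. But each $\psi_l$ depends nontrivially on the Gaussian adjoined at step $l$, so $\psi=Q\psi$ again forces $\psi=0$.

**The solution.** We now know that $v\ge\|P^\perp\beta\|>0$. If $a=0$, then $\psi$ is old, $b=0$, $\beta$ is old and $e=0$, contradicting (∗). So $a>0$, and (B.1) gives
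$$\beta=\frac{n_k({\rm old}+a\xi)}{\alpha+b/\|P^\perp\beta\|}.$$
Thus $\|e\|=(\beta,\xi)>0$. It follows that $a=\|Q^\perp\psi\|$ and $e=uQ^\perp\psi$, with $u=(\beta,\xi)/a>0$. By (∗), $b>0$, and hence $v=\|P^\perp\beta\|$.

Set $\beta_k=\beta$, $\eta_k=\eta$, $\psi_k=\psi$, and
$$g_k=G\beta+v\xi',\qquad h_k=H\psi+a\xi .$$
These satisfy (4). Define the coefficients by
$$m_kB-\sum_{l\le k}R_{kl}\beta_l=G^*\psi-\frac bvP^\perp\beta,\qquad\sum_{l\le k}\Gamma_{kl}\psi_l=H^*\beta+uQ^\perp\psi .$$
Then (3) and (5) hold, with $R_{kk}=b/v>0$ and $\Gamma_{kk}=u>0$. Finally define $Y_k$ by the first equation of (2). Since $\beta_l=Y_l$ on $\{n_k=1\}$ for $l<k$, the last equation of (B.1) says that $\beta_k=n_kY_k$. This completes the induction. ∎
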